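\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\left\|#1\right\|}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf A Sharp Threshold for Critic Regularization in\\[2mm]
Two Time-scale Actor-Critic Algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An actor-critic (AC) algorithm with compatible features fits its critic by a regression whose design matrix, the Fisher matrix, may be singular. A standard remedy is a small ridge penalty $\lambda$, which perturbs stationarity guarantees by only $\mathcal O(\lambda)$. We ask whether the ridge changes the policy that is eventually learned, and answer this for two time-scale AC with tabular softmax policies and Markovian samples. Let $\alpha_t$ be the actor's stepsize and $\lambda_t$ the ridge, both following polynomial schedules. The algorithm converges almost surely to the optimal value in every MDP with $K\ge3$ actions, discount factor $\gamma$, rewards in $[0,1]$ and a fully supported initial distribution if and only if
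\[
\lim_{t\to\infty}\ \lambda_t\sum_{k<t}\alpha_k\ \le\ \frac{(1-\gamma)K}{(K-2)^2}.
\]
In particular, every constant ridge, however small, destroys global convergence: in one fixed three-state MDP, from every initialization, the normalized optimality gap converges with positive probability to at least $(K-2)/(K+14)$. At and below the threshold, the last iterate has gap $\mathcal O(1/\sum_{k<t}\alpha_k)$ almost surely. We also show that a ridge of the critical order suffices to find an $\epsilon$-stationary point of a general smooth policy class with $\mathcal O(\epsilon^{-2})$ samples.
\end{abstract}

\section{Introduction}

Actor-critic (AC) algorithms \cite{konda,bhatnagar} improve a parameterized policy with the help of a learned value function. If the critic is linear in the score of the policy, then its least-squares fit reproduces the policy gradient exactly \cite{sutton}. These \emph{compatible} features have a drawback. Their covariance is the Fisher matrix $F$, which degenerates as a softmax policy becomes deterministic, and so the critic's regression becomes ill-posed as learning succeeds.

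Xu, Wang and Liang \cite{xwl} deal with this by giving the critic a ridge penalty with an arbitrarily small constant weight $\lambda$. They prove that two time-scale AC reaches $\E\nm{\nabla J}^2\le\epsilon+\mathcal O(\lambda)$ with $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples. The same remedy is suggested in \cite{wang24}. It looks harmless. With an exactly fitted critic, the actor's mean direction is $F(F+\lambda I)^{-1}\nabla J$, which is an ascent direction and vanishes only where $\nabla J$ does.

For softmax policies, however, $\nabla J$ is small near every deterministic policy, good or bad. Exact policy gradient is known to avoid the bad ones \cite{agarwal}, but that argument depends on the signs of individual coordinates of the gradient, and the ridge can change those signs.

{\em We therefore ask how strongly the critic can be regularized before AC stops finding an optimal policy.} The answer is that no constant ridge is safe, and that the safe schedules are separated from the unsafe ones by an explicit constant.

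\subsection{Our Contributions}

We study the AC algorithm of \cite{xwl}, allowing its ridge $\lambda_t$ to depend on time. With $K\ge3$ actions, put
\begin{equation}\label{eq:ell}
\tau_t=1+\sum_{k<t}\alpha_k,\qquad \ell=\lim_{t\to\infty}\lambda_t\tau_t\in[0,\infty],\qquad
\ell_*=\frac{(1-\gamma)K}{(K-2)^2}.
\end{equation}
For tabular softmax policies, we prove almost sure convergence to the optimal value at rate $\mathcal O(1/\tau_t)$ when $\ell\le\ell_*$ (Theorem~\ref{thm:pos}). This includes the critic with no ridge at all. When $\ell>\ell_*$, we give a three-state MDP in which the algorithm converges to a suboptimal policy with positive probability (Theorem~\ref{thm:neg}). As a complement, we show that a constant ridge is not needed for finite-sample stationarity bounds either (Theorem~\ref{thm:stat}).

Both sides of the threshold are proved for the sampled algorithm, without uniqueness of the optimal policy and without a lower bound on $F$. There are three main technical steps.
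\begin{itemize}
\item[(a)] The critic has no uniform contraction. We show that it is nevertheless bounded, because a permutohedron is invariant for it with high probability.
\item[(b)] Convergence is decided by actions whose probabilities are of order $1/\tau_t$. We track them in the time variable $\log\tau_t$, and find a linear combination of logits whose drift excludes a suboptimal limit exactly up to $\ell_*$.
\item[(c)] Beyond $\ell_*$, the rescaled dynamics has a stable equilibrium in which the best action and the worst actions die out at the same rate. We show that the algorithm can reach this equilibrium from any initialization and stay near it.
\end{itemize}

\subsection{Related Work}

{\bf AC with compatible features.} Asymptotic stationarity was established in \cite{konda} under a uniform nondegeneracy condition on the critic's features. Among finite-sample results, the closest to ours are \cite{xwl} and \cite{wang24}. The latter obtains $\tilde{\mathcal O}(\epsilon^{-2})$ for average-reward AC with a multi-step temporal-difference critic, assuming that $F$ is uniformly positive definite. For AC, as opposed to natural AC, these results concern stationarity and do not identify the limiting value.

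{\bf Softmax policy gradient.} With exact gradients, global convergence was proved in \cite{agarwal} and a $1/t$ rate in \cite{mei20}, with constants that can be very large \cite{li}. Almost sure convergence with unbiased stochastic gradients is known for bandits \cite{mei23} and finite-horizon MDPs \cite{robertson}. We take from \cite{agarwal} the classification of actions by their limiting advantage and the use of the conserved sum of logits. Lemma~\ref{lem:smooth} is a form of the non-uniform smoothness of \cite{mei21a}. Stochastic natural policy gradient can commit to a wrong action because of sampling noise \cite{mei21b}. The failure found here is already present in the mean dynamics.

{\bf Global convergence of AC.} Guarantees for other critics, or for entropy-regularized objectives, appear in \cite{zhang,kumar,hamza,labbi}. To our knowledge, neither almost sure global convergence with the compatible critic nor its loss under a ridge has been shown before.

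{\bf Stochastic approximation.} We use the Poisson equation for Markovian noise \cite{bmp}, and follow the attainability and lock-in approach to convergence with positive probability \cite{benaim,borkar}. The auxiliary iterate in \eqref{eq:ef} is the virtual iterate from the analysis of error feedback \cite{karimireddy}. A batch counterpart of that identity, namely that a compatible critic fitted to Monte Carlo returns reproduces the REINFORCE estimate, is to our knowledge due to \cite{ssm}.

\section{Preliminaries}

\subsection{Problem Formulation}

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, kernel $\mathsf P$, rewards $r(s,a,s')\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\zeta$. Put $B=1/(1-\gamma)$. A policy $\pi_w$ has value functions $V_w,Q_w\in[0,B]$, advantage $A_w=Q_w-V_w$, score $\phi_w=\nabla_w\log\pi_w$, and normalized discounted state visitation distribution $d_w$. The objective is $J(w)=(1-\gamma)\E_\zeta V_w\in[0,1]$, and $J^*$ is its optimum over all policies. With $s\sim d_w$ and $a\sim\pi_w(\cdot|s)$,
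\[
\nabla J(w)=\E[A_w(s,a)\phi_w(s,a)],\qquad F(w)=\E[\phi_w(s,a)\phi_w(s,a)^\top].
\]

\subsection{Two Time-scale AC with a Regularized Critic}

Let $s_0\sim\zeta$ and $s_{t+1}\sim\gamma\mathsf P(\cdot|s_t,a_t)+(1-\gamma)\zeta$. At time $t$, draw $a_t,a_t'$ independently from $\pi_{w_t}(\cdot|s_t)$. Run a separate rollout of $\pi_{w_t}$ from $(s_t,a_t)$ whose length exceeds $k$ with probability $\gamma^{k/2}$, and let $\widehat Q_t$ be the sum of its rewards with weights $1,\gamma^{1/2},\gamma,\dots$. This estimate of $Q_{w_t}(s_t,a_t)$ is unbiased and lies in $[0,2B]$. With $\phi_t=\phi_{w_t}(s_t,a_t)$ and $\hat g_t=\widehat Q_t\,(\phi_t-\phi_{w_t}(s_t,a_t'))$, the updates are
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t+\beta_t\big(\hat g_t-\phi_t\phi_t^\top\theta_t-\lambda_t\theta_t\big),\qquad
w_{t+1}=w_t+\alpha_t\phi_t\phi_t^\top\theta_t .
\end{equation}
For $\lambda_t\equiv\lambda$ this is Algorithm~1, Option~I, of \cite{xwl}. That algorithm also projects the critic onto a ball of radius $\mathcal O(B/\lambda)$. If $\nm{\phi_w}\le C_\phi$ and $\beta_t(C_\phi^2+\lambda)\le1$, then $\nm{\theta_{t+1}}\le(1-\beta_t\lambda)\nm{\theta_t}+4BC_\phi\beta_t$. Hence a projection of radius $4BC_\phi/\lambda$ never acts on a critic started inside that ball, and we omit it.

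Let $\rho_t=\alpha_t/\beta_t$ and $z_t=w_t+\rho_t\theta_t$. The terms $\phi_t\phi_t^\top\theta_t$ in \eqref{eq:alg} cancel, giving
\begin{equation}\label{eq:ef}
z_{t+1}=z_t+\alpha_t(\hat g_t-\lambda_t\theta_t)-(\rho_t-\rho_{t+1})\theta_{t+1}.
\end{equation}
Thus the critic stores the part of the sampled gradients that the actor has not yet applied, and the ridge discards some of what is stored.

\subsection{Technical Assumptions}

\begin{assumption}\label{as:soft}
The MDP is finite, $|\mathcal A|=K\ge3$, $\zeta$ has full support, and $\pi_w(a|s)\propto\exp(w_{s,a})$.
\end{assumption}

\begin{assumption}\label{as:step}
$\alpha_t=\alpha_0(t+1)^{-\sigma}$, $\beta_t=\beta_0(t+1)^{-\nu}$ and $\lambda_t=\lambda_0(t+1)^{-\omega}$, where $\frac12<\sigma<1$, $0<\nu<\sigma$, $\alpha_0,\beta_0>0$ and $\lambda_0,\omega\ge0$.
\end{assumption}

This covers the choice $(\sigma,\nu)=(\frac35,\frac25)$ recommended in \cite{xwl}. If $\lambda_0>0$, then $\ell$ equals $0$, $\alpha_0\lambda_0/(1-\sigma)$ or $\infty$ according as $\omega$ is larger than, equal to or smaller than $1-\sigma$.

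Under Assumption~\ref{as:soft}, $w$ and $\theta$ consist of one block in $\R^K$ per state. Adding a constant to a block of $w_0$ or $\theta_0$ changes none of the policies generated. We therefore take all block sums to be zero, a property that \eqref{eq:alg} preserves. The score $\phi_w(s,a)$ equals $\be_a-\pi_w(\cdot|s)$ in block $s$ and vanishes elsewhere.

Fix a state and write $d=d_w(s)$, $\pi_a=\pi_w(a|s)$ and $A_a=A_w(s,a)$. The critic's target $\theta=(F+\lambda I)^{-1}\nabla J$ solves $d\pi_a(A_a-\theta_a+\pi^\top\theta)=\lambda\theta_a$. Since $\sum_a\theta_a=0$, we get $\theta_a=\kappa_a(A_a-c)$ and $\pi^\top\theta=-c$, where
\begin{equation}\label{eq:fix}
\kappa_a=\frac{d\pi_a}{d\pi_a+\lambda},\qquad c=\frac{\sum_a\kappa_aA_a}{\sum_a\kappa_a},
\qquad\text{and hence}\qquad (F\theta)_a=\kappa_a(d\pi_aA_a+\lambda c).
\end{equation}
The fitted advantage of $a$ is $\kappa_aA_a+(1-\kappa_a)c$. A rarely played action is thus pulled toward a pooled value $c$, which other rare actions can make negative.

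\section{Main Results}

\subsection{Global Convergence at and below the Threshold}

\begin{theorem}\label{thm:pos}
Suppose Assumptions~\ref{as:soft} and~\ref{as:step} hold and $\ell\le\ell_*$. Then from every initialization, almost surely, the critic is bounded and
\[
J^*-J(w_t)=\mathcal O(1/\tau_t)=\mathcal O\big(t^{-(1-\sigma)}\big).
\]
\end{theorem}

The implied constant depends on the MDP and on the sample path. The threshold itself does not depend on $|\mathcal S|$, $\zeta$ or the critic's stepsize. The full proof is in Appendix~\ref{app:pos}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:pos}]
\textbf{Step 1.} \emph{Convergence of the values.} By \eqref{eq:ef}, $w_t$ stays within $o(1)$ of a gradient ascent path with perturbations of size $\mathcal O(1/\tau_t)$. This forces the values to converge and the gradient to be $\mathcal O(1/\tau_t)$.

\textbf{Step 2.} \emph{Averaging the critic.} Over suitable time intervals the logits follow \eqref{eq:fix}, at bounded speed in the time variable $u=\log\tau_t$.

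\textbf{Step 3.} \emph{Locating the rare actions.} Consider the logit level at which an action has probability $1/\tau_t$. No logit falls much below the running minimum of this level. Since the logits sum to zero, that minimum decreases at rate at least $1/K$.

\textbf{Step 4.} \emph{Excluding a better action.} An action with positive limiting advantage would have to descend with this level. A one-variable concave maximization shows that it cannot do so when $\ell\le\ell_*$.
\end{proof}

\subsection{Convergence to a Suboptimal Policy above the Threshold}

\begin{theorem}\label{thm:neg}
Fix $K\ge3$ and $\gamma\in(0,1)$. Suppose Assumption~\ref{as:step} holds and $\ell>\ell_*$. There are a three-state MDP satisfying Assumption~\ref{as:soft} and a number $g>0$, both depending only on $(K,\gamma,\ell)$, such that from every initialization
\[
\mathbb P\Big(\lim_{t\to\infty}\big(J^*-J(w_t)\big)=g\Big)>0 .
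\]
If $\ell=\infty$, and in particular for every constant ridge $\lambda>0$, one can take $g\ge(K-2)/(K+14)$.
\end{theorem}

The MDP is uniformly ergodic, so it also meets the assumptions of \cite{xwl}. Their stationarity bound is not contradicted, because $\nabla J(w_t)\to0$ on the failure event. The loss $g$, however, does not shrink with $\lambda$, and for large $K$ it is almost the whole range of $J$.

We do not quantify the failure probability from a given initialization, and it may be small. The proof does show that once the policy enters a certain ball of fixed radius at a late time, with the corresponding critic block of norm at most one, the conditional failure probability is close to one. The full proof is in Appendix~\ref{app:neg}.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:neg}]
\textbf{Step 1.} \emph{Constructing the MDP.} One state offers a mediocre action, a better action and $K-2$ bad actions.

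\textbf{Step 2.} \emph{Rescaling.} When the mediocre action dominates, the other probabilities divided by $\sqrt{\lambda_t/\tau_t}$ follow an asymptotically autonomous system. For $\ell>\ell_*$ it has a stable equilibrium.

\textbf{Step 3.} \emph{Staying near the equilibrium.} From a late time on, the accumulated noise and critic lag are small with high probability.

\textbf{Step 4.} \emph{Reaching the equilibrium.} An explicit finite sequence of samples steers the algorithm there.
\end{proof}

\subsection{Sample Complexity with a Vanishing Ridge}

The ridge was introduced in \cite{xwl} to make a finite-sample analysis possible. The next result shows that a ridge of the critical order is enough for that purpose. It holds on general state and action spaces, and does not use Assumption~\ref{as:soft} or~\ref{as:step}.

\begin{theorem}\label{thm:stat}
Suppose $\nm{\phi_w(s,a)}\le C_\phi$ and $w\mapsto\phi_w(s,a)$ is $L_\phi$-Lipschitz for all $(s,a)$. Let $\alpha_t,\lambda_t,\rho_t$ be positive and nonincreasing, with $\alpha_0,\lambda_0\le1$, $\beta_t\le1/(6C_\phi^2+3)$ and $\theta_0=0$. Then, for a constant $C=C(C_\phi,L_\phi,\gamma)$,
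\[
\sum_{t<T}\alpha_t\E\nm{\nabla J(w_t)}^2\le C+C\sum_{t<T}\Big(\alpha_t^2+\alpha_t\lambda_t+\frac{\alpha_t\rho_t^2}{\lambda_t}+\frac{\rho_t-\rho_{t+1}}{\sqrt{\lambda_t}}\Big).
\]
\end{theorem}

Draw $\hat T<T$ with probabilities proportional to $\alpha_t$. Taking $\alpha_t=\lambda_t=T^{-1/2}$ and a constant $\beta_t$ gives $\E\nm{\nabla J(w_{\hat T})}^2=\mathcal O(T^{-1/2})$. An iteration uses at most $1+2B$ transitions on average, so the sample complexity is $\mathcal O(\epsilon^{-2})$, with no error floor and no condition on $F$. Alternatively, the schedules of Assumption~\ref{as:step} with $\omega=1-\sigma$ and $\nu\le2\sigma-1$ give $\mathcal O(T^{-(1-\sigma)}\log T)$, and for small $\lambda_0$ they also satisfy $\ell\le\ell_*$. The proof, in Appendix~\ref{app:stat}, combines an energy bound for the critic with the ascent inequality for \eqref{eq:ef}.

\section{Conclusion}

The effect of a ridge on the limit of compatible AC is governed by the product of the ridge and the actor's cumulative stepsize. For softmax policies, global convergence holds in all MDPs exactly when this product is asymptotically at most $(1-\gamma)K/(K-2)^2$. We have not treated natural AC, temporal-difference critics, or actor exponents outside $(\frac12,1)$.

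\appendix
\section*{Appendices}

Throughout, $n=K-2$. The $\sigma$-field $\cF_t$ contains everything before $s_t$ is drawn, and $\cG_t=\cF_t\vee\sigma(s_t)$. Constants $C,c_0>0$ may change from line to line.

\section{Supporting Lemmas}

These lemmas are proved in Appendix~\ref{app:lem}. Lemma~\ref{lem:poisson} needs only a bounded score. Lemmas~\ref{lem:bdd}--\ref{lem:smooth} use Assumptions~\ref{as:soft} and~\ref{as:step}.

\begin{lemma}\label{lem:poisson}
Let $f_t$ be bounded, $\cF_t$-measurable, vector-valued functions on $\mathcal S$. Then
\[
f_t(s_t)-\E_{s\sim d_{w_t}}f_t(s)=U_t-U_{t+1}+W_{t+1}+E_t,
\]
where $W_{t+1}$ is a martingale difference for $(\cG_t)$, $\nm{U_t}+\nm{W_{t+1}}\le3B\nm{f_t}_\infty$, and
\[
\nm{E_t}\le C\big(\nm{f_{t+1}-f_t}_\infty+\nm{f_t}_\infty\nm{w_{t+1}-w_t}\big).
\]
\end{lemma}

For $\theta\in\R^K$ and $U\subseteq\mathcal A$, put $\theta(U)=\sum_{a\in U}\theta_a$. Define the permutohedron
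\[
\cP_R=\{\theta:\ \theta(\mathcal A)=0,\ \ \theta(U)\le R|U|(K-|U|)\text{ for all }U\}.
\]

\begin{lemma}\label{lem:bdd}
There is a deterministic sequence $\varpi_N\to0$ with the following property. For any state and any $R\ge2B$, if the block of $\theta_N$ lies in $\cP_{R/2}$, then it stays in $\cP_R$ for all $t\ge N$ with $\cF_N$-conditional probability at least $1-\varpi_N$. Consequently $\sup_t\nm{\theta_t}<\infty$ almost surely.
\end{lemma}

\begin{lemma}\label{lem:noise}
Fix $s$ and let $I_t=\one\{s_t=s\}$. Let $\xi_t$ be $\hat g_t-\phi_t\phi_t^\top\theta_t$ minus its conditional mean given $\cG_t$. Almost surely:
\begin{itemize}
\item[(a)] $\sum_t\alpha_t(\hat g_t-\nabla J(w_t))$ converges;
\item[(b)] $\sum_{t<N}(I_t-d_{w_t}(s))$ and $\sum_{t<N}(I_t-d_{w_t}(s))\theta_t$ are $o(N^b)$ for $b>\max\{\frac12,1-\nu\}$;
\item[(c)] $\sum_{t<N}\xi_t=o(N^b)$ for $b>\frac12$.
\end{itemize}
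\end{lemma}

\begin{lemma}\label{lem:smooth}
There is a constant $C$ depending on the MDP such that, for $\nm{w-w'}\le1$,
\[
\nm{V_w-V_{w'}}_\infty+\nm{\nabla J(w)-\nabla J(w')}\le C\nm{w-w'}\nm{\nabla J(w)}.
\]
\end{lemma}

The next two lemmas give the two sides of the threshold.

\begin{lemma}\label{lem:ineq}
Let $\mu=2/(K^2-4)$. Let $\mathcal I_+\ne\emptyset$ and $\mathcal I_-$ be disjoint sets with at most $K-1$ elements in total. Let $A_a>0$ on $\mathcal I_+$ and $A_a<0$ on $\mathcal I_-$, and let $\kappa_a\in[0,1)$ and $S\ge1+\sum_a\kappa_a$. Put
\[
c=\frac1S\sum_a\kappa_aA_a,\qquad\psi_a=\frac{\kappa_a^2}{1-\kappa_a}A_a+\kappa_ac .
\]
Then
\[
\mu\sum_{a\in\mathcal I_-}\psi_a-\frac1{|\mathcal I_+|}\sum_{a\in\mathcal I_+}\psi_a\le\frac{n^2}{K(K+2)}\max_a|A_a| .
\]
If $\mathcal I_-=\emptyset$, the left side is nonpositive.
\end{lemma}

\begin{lemma}\label{lem:eq}
Let $\ell>\ell_*$, $\iota=\ell^{-1/2}\ge0$ and $b>0$, with $b=1$ if $\ell<\infty$. Put $D_1=\Delta$ and $D_2=\dots=D_{K-1}=-\delta$. For $y\in\R^{K-1}$ define $q_a=e^{y_a}$, $k_a=q_a/(1+\iota q_a)$ and
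\[
v_a(y)=k_a\Big(q_aD_a+\frac{\sum_jk_jD_j}{1+\iota\sum_jk_j}\Big),\qquad
\Psi_a(y)=b+v_a(y)+\sum_jv_j(y).
\]
If $\ell<\infty$, there are $\Delta,\delta>0$ with $\Delta+\delta<B$ for which $\Psi$ has a zero with a Hurwitz Jacobian. If $\ell=\infty$, such a zero exists whenever $\Delta=n\delta/15>0$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Fix a sample path on which the critic is bounded and Lemma~\ref{lem:noise} holds for every state. The rest of the argument is deterministic, and constants may depend on the path. Note that $\lambda_t=\mathcal O(1/\tau_t)$ and $d_w(s)\ge(1-\gamma)\zeta(s)>0$.

\textbf{Step 1.} \emph{Convergence of the values.} The series with terms
$\varepsilon_t=\alpha_t(\hat g_t-\nabla J(w_t))-(\rho_t-\rho_{t+1})\theta_{t+1}$
converges. Put $x_t=z_t+\sum_{k\ge t}\varepsilon_k$. Its blocks sum to zero, and by \eqref{eq:ef},
\begin{equation}\label{eq:x}
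x_{t+1}=x_t+\alpha_t(\nabla J(w_t)-\lambda_t\theta_t),\qquad x_t-w_t\to0 .
\end{equation}
Let $G_t=\nm{\nabla J(x_t)}$ and $\Gamma_t=G_t+1/\tau_t$. Lemma~\ref{lem:smooth} gives $\nabla J(w_t)=\nabla J(x_t)+o(G_t)$. So for large $t$ we have $\nm{x_{t+1}-x_t}\le C\alpha_t\Gamma_t$ and
\[
J(x_{t+1})-J(x_t)\ge(1-o(1))\alpha_tG_t^2-C\alpha_tG_t/\tau_t-C\alpha_t^2\Gamma_t^2
\ge\tfrac12\alpha_tG_t^2-C\alpha_t/\tau_t^2 .
\]
Since $1/\tau_t-1/\tau_{t+1}\sim\alpha_t/\tau_t^2$, for a large constant $C'$ the sequence $Y_t=J(x_t)-C'/\tau_t$ eventually satisfies
\begin{equation}\label{eq:Y}
Y_{t+1}-Y_t\ge\tfrac14\alpha_t\Gamma_t^2 .
\end{equation}
Hence $Y_t$ increases to a limit $J_\infty$, and $\sum_t\alpha_t\Gamma_t^2<\infty$. By Lemma~\ref{lem:smooth}, $\nm{V_{x_{t+1}}-V_{x_t}}_\infty\le C\alpha_t\Gamma_t^2$. Thus $V_{x_t}\to V_\infty$ and $A_{x_t}\to A_\infty$, where $A_\infty(s,a)=\E[r+\gamma V_\infty(s')\,|\,s,a]-V_\infty(s)$. Telescoping along trajectories gives, for every $w$,
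\begin{equation}\label{eq:pd}
J(w)-J_\infty=\sum_{s,a}d_w(s)\pi_w(a|s)A_\infty(s,a).
\end{equation}
The coordinates of $\nabla J$ are $d_w\pi_wA_w$. So if $A_\infty(s,a)\ne0$, then $\pi_{x_t}(a|s)\le CG_t$ for large $t$.

By \eqref{eq:pd}, $\Delta_t:=J_\infty-Y_t$ therefore satisfies $0<\Delta_t\le C\Gamma_t$. With \eqref{eq:Y} this gives $1/\Delta_{t+1}\ge1/\Delta_t+c_0\alpha_t$, and so
\[
\sum_{k\ge t}\alpha_k\Gamma_k^2\le4\Delta_t\le C/\tau_t .
\]
By Cauchy--Schwarz, $x_k$ moves a bounded distance over the times $k\ge t$ with $\tau_k\le2\tau_t$. Lemma~\ref{lem:smooth} then gives $G_k\ge c_0G_t$ at those times. Hence $\tau_tG_t^2\le C/\tau_t$, that is,
\begin{equation}\label{eq:rate}
G_t=\mathcal O(1/\tau_t),\qquad \pi_{x_t}(a|s)=\mathcal O(1/\tau_t)\ \text{ whenever }A_\infty(s,a)\ne0 .
\end{equation}
Since $x_t-w_t\to0$, \eqref{eq:pd} yields $|J(w_t)-J_\infty|=\mathcal O(1/\tau_t)$.

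We always have $\max_aA_\infty(s,a)\ge0$. If equality holds at every state, then $V_\infty$ solves the Bellman optimality equation and the theorem follows. Suppose instead that at some state $s$ the set $\mathcal I_+=\{a:A_\infty(s,a)>0\}$ is nonempty, and put $\mathcal I_-=\{a:A_\infty(s,a)<0\}$. From now on all vectors refer to block $s$.

\textbf{Step 2.} \emph{Averaging the critic.} Fix $0<\eta<\min\{\nu,\sigma-\nu,\sigma-\frac12\}$. Let $t_0=1$ and $t_{i+1}=t_i+\lceil t_i^{1-\eta}\rceil$. Put $u_i=\log\tau_{t_i}\to\infty$ and $h_i=u_{i+1}-u_i\to0$, and write $x^i=x_{t_i}$. Let $d,\pi,A$ be evaluated at $x_{t_i}$, and put $p_a=\tau_{t_i}d\pi_a$. We claim that
\begin{equation}\label{eq:block}
x^{i+1}_a-x^i_a=h_i(v_a+o(1)),\qquad v_a=\kappa_a(p_aA_a+\ell c),
\end{equation}
where $\kappa_a=p_a/(p_a+\ell)$ and $c=\sum_a\kappa_aA_a/\sum_a\kappa_a$.

By \eqref{eq:x} and \eqref{eq:rate}, $x_{t+1}-x_t=\mathcal O(1/t)$. So on $[t_i,t_{i+1})$ we have $w_t=x_{t_i}+o(1)$, and the quantities $\pi_{w_t}(a|s),\alpha_t,\lambda_t,\tau_t$ are constant up to factors $1+o(1)$. Lemma~\ref{lem:smooth} and \eqref{eq:rate} give $\tau_t\nabla J(w_t)_a=p_aA_a+o(1)$ there. If $\bar\theta$ is the average of $\theta_t$ over this interval, then
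\[
x_a^{i+1}-x_a^i=h_i\big(p_aA_a-\ell\bar\theta_a+o(1)\big).
\]
This proves \eqref{eq:block} when $\ell=0$.

When $\ell>0$, we have $\lambda_t\asymp t^{\sigma-1}$. Writing $\pi_t,A_t$ for the policy and advantage at $w_t$, the critic's recursion reads
\[
\frac{\theta_{t+1,a}-\theta_{t,a}}{\beta_t}
=I_t\pi_{t,a}\big(A_{t,a}-\theta_{t,a}+\pi_t^\top\theta_t\big)-\lambda_t\theta_{t,a}+\xi_{t,a}.
\]
Average it over the interval. By summation by parts, the left side averages to $\mathcal O(t_i^{\nu+\eta-1})=o(\lambda_{t_i})$. The noise averages to $o(\lambda_{t_i})$ by Lemma~\ref{lem:noise}(c) with $b=\sigma-\eta$. By Lemma~\ref{lem:noise}(b) with $b=1-\eta$, the averages of $I_t$ and $I_t\theta_t$ are $d+o(1)$ and $d\bar\theta+o(1)$. After multiplication by $\tau_{t_i}$ we obtain
\[
p_a(A_a-\bar\theta_a+\pi^\top\bar\theta)-\ell\bar\theta_a=o(p_a+\ell).
\]
Thus $\bar\theta_a=\kappa_a(A_a+\pi^\top\bar\theta)+o(1)$. The most likely action has $p_a\to\infty$, so $\sum_a\kappa_a\ge1-o(1)$. Summing over $a$ gives $\pi^\top\bar\theta=-c+o(1)$, and \eqref{eq:block} follows from $p_a-\ell\kappa_a=\kappa_ap_a$.

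The speeds $v_a$ are bounded by \eqref{eq:rate}. They also satisfy $|v_a|\le2Bp_a$, because $\ell\kappa_a\le p_a$.

\textbf{Step 3.} \emph{Locating the rare actions.} Put $L_i=\log\sum_ae^{x^i_a}-u_i$ and $\underline L_i=\min_{j\le i}L_j$, so that $p_a=d\,e^{x_a^i-L_i}$. We show that every action satisfies
\begin{equation}\label{eq:low}
x_a^i\ge\underline L_i-o(u_i).
\end{equation}
Fix $M\ge L_0-x_a^0$, and let $j\le i$ be the last index with $x_a^j\ge L_j-M$. At the later indices up to $i$ we have $|v_a|\le2Be^{-M}$. So \eqref{eq:block} gives $x_a^i\ge\underline L_i-M-2Be^{-M}u_i-o(u_i)$. As $M$ can be arbitrarily large, \eqref{eq:low} follows.

The largest logit is at least $L_i+u_i-\log K$, and the logits sum to zero. Applying \eqref{eq:low} to the other $K-1$ logits gives
\begin{equation}\label{eq:level}
\underline L_i\le-u_i/K+o(u_i).
\end{equation}
In particular, $L_i=\underline L_i<0$ for infinitely many $i$.

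\textbf{Step 4.} \emph{Excluding a better action.} With $\mu$ as in Lemma~\ref{lem:ineq}, define
\[
\Phi_i=\frac1{|\mathcal I_+|}\sum_{a\in\mathcal I_+}x_a^i-\mu\sum_{a\in\mathcal I_-}x_a^i .
\]
By \eqref{eq:rate}, $p_a$ is bounded on $\mathcal I_+\cup\mathcal I_-$. Hence the most likely action eventually lies outside this set, so $|\mathcal I_-|\le n$. Also $x_a^i\le L_i+C$ on $\mathcal I_+$. Note that $1-\mu n=K/(K+2)$. Along the indices with $L_i=\underline L_i<0$, \eqref{eq:low} and \eqref{eq:level} give
\begin{equation}\label{eq:up}
\Phi_i\le(1-\mu n)L_i+o(u_i)\le-\frac{u_i}{K+2}+o(u_i).
\end{equation}

We now bound $\Phi_i$ from below. If $\ell=0$, then $v_a=p_aA_a$ eventually has the sign of $A_\infty(s,a)$ on $\mathcal I_+\cup\mathcal I_-$. So $\Phi_i\ge-o(u_i)$, contradicting \eqref{eq:up}.

Let $\ell>0$. For $a\in\mathcal I_+\cup\mathcal I_-$, we may replace $A$ by $A_\infty$ in $v_a$ and in $c$ at a cost of $o(1)$. The denominator of $c$ is at least $1+\sum_{\mathcal I_+\cup\mathcal I_-}\kappa_a-o(1)$, and $\kappa_ap_a=\ell\kappa_a^2/(1-\kappa_a)$. Thus $v_a=\ell\psi_a+o(1)$, with $\psi_a$ as in Lemma~\ref{lem:ineq}. If $\mathcal I_-=\emptyset$, that lemma again gives $\Phi_i\ge-o(u_i)$.

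Otherwise $A_\infty(s,\cdot)$ takes both signs and has range at most $B$, so $B':=\max_a|A_\infty(s,a)|<B$. Lemma~\ref{lem:ineq} and $\ell\le\ell_*=K/(Bn^2)$ give
\[
\Phi_i\ge-\frac{\ell B'n^2}{K(K+2)}\,u_i-o(u_i)\ge-\frac{B'}{B}\cdot\frac{u_i}{K+2}-o(u_i).
\]
This also contradicts \eqref{eq:up}. Hence $\mathcal I_+$ is empty at every state. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

Since $\ell>0$, we have $\lambda_0>0$ and $\omega\le1-\sigma$.

\textbf{Step 1.} \emph{Constructing the MDP.} The states are $s^\circ,s^+,s^-$ and the actions are $0,\dots,K-1$. From $s^\circ$, action $a$ leads to $s^+$ with probability $r_a\in(0,1)$, and otherwise to $s^-$. From $s^+$ or $s^-$, every action switches to the other of these two states with probability $\varsigma>0$, and otherwise stays. The reward is $\one\{s'=s^+\}$. For all policies,
\[
Q(s^\circ,a)=\text{const}+\frac{r_a}{1-\gamma(1-2\varsigma)} .
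\]
Take $\Delta,\delta$ from Lemma~\ref{lem:eq} with $\Delta+\delta<B$. For small $\varsigma$ we can choose the $r_a$ so that $Q(s^\circ,a)-Q(s^\circ,0)=D_a$ for $a\ge1$.

Put $d=(1-\gamma)\zeta(s^\circ)$. Then $d_w(s^\circ)=d$ for all $w$, and $\mathbb P(s_t=s^\circ|\cF_t)=d$ for $t\ge1$. If $\pi_{w_t}(0|s^\circ)\to1$, the optimality gap tends to $g=d\Delta$. When $\ell=\infty$ we have $\Delta=\frac n{n+15}(\Delta+\delta)$, so taking $\zeta(s^\circ)$ near $1$ and $\Delta+\delta$ near $B$ gives $g\ge n/(n+16)$.

It remains to show that $\pi_{w_t}(0|s^\circ)\to1$ with positive probability. From now on vectors and matrices refer to block $s^\circ$.

\textbf{Step 2.} \emph{Rescaling.} Let $F_t=F(w_t)$ and $M_t=F_t(F_t+\lambda_tI)^{-1}$, so that $\nm{M_t}\le1$. For $t\ge1$, the vectors $\xi_t'=\hat g_t-\nabla J(w_t)$ and $\xi_t''=(\phi_t\phi_t^\top-F_t)\theta_t$ have mean zero given $\cF_t$. Multiplying the critic's update by $\rho_tM_t$ and adding it to the actor's update gives
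\begin{equation}\label{eq:M}
w_{t+1}-w_t=\alpha_tM_t\nabla J(w_t)+\varepsilon_t,\qquad
\varepsilon_t=\alpha_t\big[\xi''_t+M_t(\xi'_t-\xi''_t)\big]-\rho_tM_t(\theta_{t+1}-\theta_t).
\end{equation}
Put $m_t=\sqrt{\lambda_t/\tau_t}\to0$ and $\iota_t=m_t/\lambda_t\to\iota=\ell^{-1/2}$. For $a\ge1$ let
\[
y_{t,a}=w_{t,a}-w_{t,0}+\log(d/m_t).
\]
With $q_a,k_a$ evaluated at $y_t$ as in Lemma~\ref{lem:eq}, we have $d\pi_a=\pi_0m_tq_a$.

The following estimates hold as $t\to\infty$, uniformly for $y_t$ in a bounded set. We have $\pi_0\to1$, and for $a\ge1$ we have $A_a=D_a+o(1)$ and, in \eqref{eq:fix}, $\kappa_a=\iota_t(k_a+o(1))$. Eliminating $A_0$ by $\sum_a\pi_aA_a=0$ gives
\[
c=\frac{\sum_{a\ge1}\kappa_a(1-\pi_a/\pi_0)A_a}{1+\sum_{a\ge1}\kappa_a/\kappa_0}
=\iota_t\Big(\frac{\sum_ak_aD_a}{1+\iota\sum_ak_a}+o(1)\Big).
\]
Here we used that $\kappa_0$ is bounded away from zero, and that it tends to $1$ if $\iota>0$. Since $\iota_tm_t=1/\tau_t$, \eqref{eq:fix} yields
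$(M_t\nabla J(w_t))_a=(v_a(y_t)+o(1))/\tau_t$ for $a\ge1$. Coordinate $0$ is minus the sum of these.

Finally, $\log(m_t/m_{t+1})=(b+o(1))h_t$, where $h_t=\alpha_t/\tau_t\sim(1-\sigma)/t$ and $b=\frac12(1+\frac\omega{1-\sigma})$. Note that $b=1$ if $\ell<\infty$. Therefore
\begin{equation}\label{eq:y}
y_{t+1}=y_t+h_t(\Psi(y_t)+o(1))+\tilde\varepsilon_t,\qquad\tilde\varepsilon_{t,a}=\varepsilon_{t,a}-\varepsilon_{t,0}.
\end{equation}

\textbf{Step 3.} \emph{Staying near the equilibrium.} Let $y^*$ be the zero given by Lemma~\ref{lem:eq}. A quadratic Lyapunov function provides a norm $\nm\cdot_*$ and constants $r,c_0>0$ such that, for all small $h>0$,
\begin{equation}\label{eq:contr}
\nm{y+h\Psi(y)-y^*}_*\le(1-c_0h)\nm{y-y^*}_*\qquad\text{if }\nm{y-y^*}_*\le2r .
\end{equation}
Condition on $\cF_N$, and suppose that
\begin{equation}\label{eq:start}
\nm{y_N-y^*}_*\le r,\qquad\nm{\theta_N}\le1 .
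\end{equation}
Then $\theta_N\in\cP_B$. Let $T$ be the first $t\ge N$ at which $\nm{y_t-y^*}_*>2r$ or $\theta_t\notin\cP_{2B}$. The critic is bounded by a constant up to and including time $T$.

For $t<T$ we have $\operatorname{tr}F_t\le Cm_t$. Since $\nm{w_{t+1}-w_t}\le\alpha_t\nm{\phi_t}^2\nm{\theta_t}$, it follows that $\E[\nm{w_{t+1}-w_t}\,|\,\cF_t]\le C\alpha_tm_t$. In the formula
\[
F_t=d\sum_{a<a'}\pi_a\pi_{a'}(\be_a-\be_{a'})(\be_a-\be_{a'})^\top,
\]
each weight changes in one step by a factor $1+\mathcal O(\nm{w_{t+1}-w_t})$. The resolvent identity then gives
\[
\nm{M_{t+1}-M_t}\le\nm{F_{t+1}/\lambda_{t+1}-F_t/\lambda_t}\le C\iota_t\big(\nm{w_{t+1}-w_t}+1/t\big).
\]
The conditional mean of the right side is at most $C(\alpha_t/\tau_t+1/t)\le C/t$. Apply Doob's inequality to the martingale part of \eqref{eq:M} and summation by parts to the other part. This gives
\[
\E\Big[\sup_{N\le t\le T}\Big\|\sum_{k=N}^{t-1}\tilde\varepsilon_k\Big\|_*\ \Big|\ \cF_N\Big]
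\le C\Big(\sum_{k\ge N}\alpha_k^2\Big)^{1/2}+C\rho_N+C\sum_{k\ge N}\frac{\rho_k}k\ \longrightarrow\ 0 .
\]
Let $L$ be a Lipschitz constant of $\Psi$ on the ball in \eqref{eq:contr}. By the last display and Lemma~\ref{lem:bdd}, with conditional probability tending to one the supremum is at most $\min\{r,c_0r/(2L)\}$ and the critic never leaves $\cP_{2B}$.

On this event put $\tilde y_t=y_t-\sum_{k=N}^{t-1}\tilde\varepsilon_k$. If $N$ is large, $t<T$ and $\nm{\tilde y_t-y^*}_*\le r$, then \eqref{eq:y} and \eqref{eq:contr} give
\[
\nm{\tilde y_{t+1}-y^*}_*\le(1-c_0h_t)r+h_t(c_0r/2+o(1))\le r .
\]
Hence $\nm{y_{t+1}-y^*}_*\le2r$, and by induction $T=\infty$. Then $\pi_{w_t}(a|s^\circ)=\mathcal O(m_t)\to0$ for all $a\ge1$.

\textbf{Step 4.} \emph{Reaching the equilibrium.} We show that \eqref{eq:start} has positive probability for every large $N$. Let $w^{(N)}$ be the zero-sum vector for which $y_N=y^*$. Then $\|w^{(N)}\|=\mathcal O(\log N)$, and there is a fixed $r'>0$ such that $\|w_N-w^{(N)}\|\le r'$ implies $\nm{y_N-y^*}_*\le r$.

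At every time, each of the following outcomes has positive conditional probability.
\begin{itemize}
\item \emph{Rest:} $s_t\ne s^\circ$. Then $w$ is unchanged and $\theta$ is multiplied by $1-\beta_t\lambda_t$.
\item \emph{Play $(a,a')$:} $s_t=s^\circ$, $a_t=a$, $a_t'=a'$ and $\widehat Q_t=1$. Then $\hat g_t=\be_a-\be_{a'}$.
\end{itemize}
It suffices to find one sequence of $N$ such outcomes that leads to \eqref{eq:start}.

Choose $\eta\in(0,\frac13)$ small in terms of $K$ and $\lambda_0$, and then $t_0$ large, both independently of $N$. Rest until $t_0$. Since $\sum_t\beta_t\lambda_t=\infty$, we may assume $\nm{\theta_{t_0}}\le\eta$. While $\|w^{(N)}-w_t\|>r'$, let $u_t$ be the unit vector in the direction $w^{(N)}-w_t$, and put $\chi_t=\theta_t-\eta u_t$. We maintain $\nm{\chi_t}\le2\eta$.

Since $\nm{\phi_t}^2\le2$, playing $(a,a')$ then moves $w$ by at most $6\eta\alpha_t$, and it moves $u_t$ by $\mathcal O(\alpha_t/r')=o(\beta_t)$. Hence
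\[
\chi_{t+1}=\chi_t+\beta_t(\be_a-\be_{a'})+\mathcal O(\eta\beta_t),
\]
with a constant depending only on $\lambda_0$. The largest and smallest coordinates of a zero-sum unit vector differ by at least $K^{-1/2}$. We use this in both of the following cases.
\begin{itemize}
\item If $\nm{\chi_t}>\eta/(6\sqrt K)$, play $a=\arg\min\chi_t$ and $a'=\arg\max\chi_t$. Then $\nm{\chi_t}$ decreases by at least $\beta_t/(2\sqrt K)$.
\item Otherwise play $(a,a)$, with $a$ chosen so that $|\phi_t^\top u_t|\ge1/(2\sqrt K)$. Then $|\phi_t^\top\chi_t|\le\frac\eta2|\phi_t^\top u_t|$, so $u_t^\top(w_{t+1}-w_t)\ge\eta\alpha_t/(8K)$. The distance to $w^{(N)}$ decreases by at least $\eta\alpha_t/(9K)$, while $\nm{\chi_t}$ grows by at most $\mathcal O(\eta\beta_t)$.
\end{itemize}
In both cases $\nm{\chi_{t+1}}\le2\eta$, and the nonnegative quantity
\[
\|w^{(N)}-w_t\|+14\sqrt K\,\eta\rho_t\nm{\chi_t}
\]
decreases by at least $\eta\alpha_t/(10K)$. It starts at $\mathcal O(\log N)$, whereas $\tau_N$ grows polynomially. So for large $N$ the distance falls to $r'$ or below before time $N$, with $\nm{\theta_t}\le3\eta<1$. Resting until $N$ gives \eqref{eq:start}. \qed

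\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

A bounded score makes $\pi_w(\cdot|s)$ Lipschitz in total variation. By the resolvent identity, $Q_w$ and $d_w$ are then Lipschitz too. Hence $g(w,s)=\E_{a\sim\pi_w}[Q_w(s,a)\phi_w(s,a)]$ and $\nabla J(w)=\E_{s\sim d_w}g(w,s)$ are bounded and Lipschitz in $w$. Also $\E[\hat g_t|\cG_t]=g(w_t,s_t)$.

\textbf{Step 1.} \emph{Bounding the critic.} Put $b_t=\phi_t^\top\theta_t$. We have $2\E[\theta_t^\top\hat g_t]=2\E[Q_{w_t}(s_t,a_t)b_t]\le B^2+\E b_t^2$ and $\nm{\hat g_t}\le4BC_\phi$. Expanding the square in \eqref{eq:alg}, and using $3\beta_tC_\phi^2\le\frac12$ and $3\beta_t\lambda_t\le1$, gives
\[
\E\nm{\theta_{t+1}}^2\le(1-\beta_t\lambda_t)\E\nm{\theta_t}^2-\tfrac12\beta_t\E b_t^2+9B^2\beta_t .
\]
By induction, $\E\nm{\theta_t}^2$ and $\E\nm{\theta_{t+1}}^2$ are at most $9B^2/\lambda_t$. Multiplying the inequality by the nonincreasing weights $\alpha_t\rho_t$ and summing gives $\sum_{t<T}\alpha_t^2\E b_t^2\le18B^2\sum_{t<T}\alpha_t^2$. In particular,
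\[
\sum_{t<T}\alpha_t\E\nm{w_{t+1}-w_t}\le C\sum_{t<T}\alpha_t^2 .
\]

\textbf{Step 2.} \emph{Ascent of the auxiliary iterate.} Put $\delta_t=(\rho_t-\rho_{t+1})/\sqrt{\lambda_t}$. By \eqref{eq:ef} and Step~1, $\E\nm{z_{t+1}-z_t}\le C(\alpha_t+\delta_t)$ and
\[
\E J(z_{t+1})\ge\E J(z_t)+\alpha_t\E\langle\nabla J(z_t),g(w_t,s_t)-\lambda_t\theta_t\rangle-C(\alpha_t^2+\delta_t).
\]
Sum over $t<T$, and apply Lemma~\ref{lem:poisson} to $f_t(s)=\alpha_t\langle\nabla J(z_t),g(w_t,s)\rangle$. This replaces $g(w_t,s_t)$ by $\nabla J(w_t)$ at a total cost of at most $C+C\sum_{t<T}(\alpha_t^2+\delta_t)$. Finally, $z_t-w_t=\rho_t\theta_t$ gives
\[
\langle\nabla J(z_t),\nabla J(w_t)-\lambda_t\theta_t\rangle\ge\tfrac12\nm{\nabla J(w_t)}^2-C(\rho_t^2+\lambda_t^2)\nm{\theta_t}^2 .
\]
The theorem follows from $\E\nm{\theta_t}^2\le9B^2/\lambda_t$ and $0\le J\le1$. \qed

\section{Proof of Supporting Lemmas}\label{app:lem}

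\begin{proof}[\textbf{Proof of Lemma~\ref{lem:poisson}}]
Let $P_w$ be the state kernel of $\pi_w$ under $\mathsf P$, and put $u_t=(I-\gamma P_{w_t})^{-1}f_t$. Then $\nm{u_t}_\infty\le B\nm{f_t}_\infty$ and $(1-\gamma)\E_\zeta u_t=\E_{d_{w_t}}f_t$. Hence
\[
f_t(s_t)-\E_{d_{w_t}}f_t=u_t(s_t)-\E[u_t(s_{t+1})|\cG_t].
\]
Take $U_t=u_t(s_t)$, $W_{t+1}=u_t(s_{t+1})-\E[u_t(s_{t+1})|\cG_t]$ and $E_t=(u_{t+1}-u_t)(s_{t+1})$. The bound on $E_t$ follows from the resolvent identity, since $P_w$ is Lipschitz in $w$ as an operator on bounded functions.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bdd}}]
Work in the block of a state $s$, and put $I_t=\one\{s_t=s\}$ and $H_j=Rj(K-j)$. For a nonempty proper subset $U$ of size $j$, call $\{\theta\in\cP_R:\theta(U)\ge H_j-R/2\}$ the band of $U$. Since $H_j\ge2R$, the band is disjoint from $\cP_{R/2}$, and $\theta(U)>0$ on it. For $\theta$ in the band, $a\in U$ and $a'\notin U$,
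\[
\theta_a-\theta_{a'}=2\theta(U)-\theta(U\setminus\{a\})-\theta(U\cup\{a'\})\ge2H_j-R-H_{j-1}-H_{j+1}=R .
\]
If $\theta_t$ is in the band, then $\theta_{t+1}(U)\le\theta_t(U)+\beta_tI_tZ_t$, where
\[
Z_t=\widehat Q_t\big(\one_U(a_t)-\one_U(a_t')\big)-\big(\one_U(a_t)-\pi(U)\big)\big(\theta_{t,a_t}-\pi^\top\theta_t\big).
\]
Put $m=\pi(U)(1-\pi(U))$. We have $\widehat Q_t\le R$ and $|\theta_{t,a}|\le(K-1)R$. Given $\cG_t$, on $\{I_t=1\}$, it follows that $|Z_t|\le2KR$, $\E Z_t^2\le9K^2R^2m$ and
\[
\E Z_t=-\sum_{a\in U,\,a'\notin U}\pi_a\pi_{a'}\big(\theta_{t,a}-\theta_{t,a'}-Q_a+Q_{a'}\big)\le-mR/2 .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\vartheta Z_t}\le1$ for $0\le\vartheta\le1/(18K^2R)$. Therefore, for $t\ge k$, the process $\exp\{\theta_t(U)/(18K^2R\beta_k)\}$ is a supermartingale until $\theta_t$ leaves the band.

For all $N$ beyond a bound that does not depend on $R$, a step from $\cP_R$ at a time $t\ge N$ changes $\theta_t(U)$ by at most $R/4$. To leave $\cP_R$ by violating the constraint of $U$, the process must therefore enter the band at some time $k>N$ with $\theta_k(U)\le H_j-R/4$, and remain there until $\theta_t(U)>H_j$. For given $U$ and $k$, the maximal inequality bounds the probability of this by $\exp\{-1/(72K^2\beta_k)\}$. So for these $N$ we can take
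\[
\varpi_N=2^K\sum_{k>N}\exp\{-1/(72K^2\beta_k)\}\to0,
\]
and $\varpi_N=1$ for the others. For each $N$, $\theta_N$ is deterministically bounded, so it lies in $\cP_{R/2}$ for some $R$. Thus the block is bounded with probability at least $1-\varpi_N$ for every $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:noise}}]
By Lemma~\ref{lem:bdd}, almost surely $w_{t+1}-w_t=\mathcal O(\alpha_t)$ and $\theta_{t+1}-\theta_t=\mathcal O(\beta_t)$. A square-integrable martingale converges almost surely on the event that its conditional variances are summable. With $g$ as in Appendix~\ref{app:stat}, this applies to $\sum_t\alpha_t(\hat g_t-g(w_t,s_t))$, and to $\sum_t(t+1)^{-b}\xi_t$ for $b>\frac12$.

Now apply Lemma~\ref{lem:poisson} with $f_t$ equal to $\alpha_tg(w_t,\cdot)$, to $(t+1)^{-b}\one_{\{s\}}$, and to $(t+1)^{-b}\one_{\{s\}}\theta_t$, where $b>\max\{\frac12,1-\nu\}$. In each case $\sum_t\nm{f_t}_\infty^2$ and $\sum_t\nm{E_t}$ are finite, so the corresponding series converges. This proves (a), and Kronecker's lemma gives (b) and (c).
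\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:smooth}}]
We have $|\pi_{w'}(a|s)-\pi_w(a|s)|\le C\nm{w-w'}\pi_w(a|s)$. Since $d_w$ is bounded below, $\pi_w|A_w|\le C\nm{\nabla J(w)}$. The performance difference identity
\[
V_{w'}-V_w=(I-\gamma P_{w'})^{-1}\sum_a\big(\pi_{w'}(a|\cdot)-\pi_w(a|\cdot)\big)A_w(\cdot,a)
\]
gives the bound for $V$, and hence the same bound for $A$. The bound for the gradient follows from
\[
d_{w'}\pi_{w'}A_{w'}-d_w\pi_wA_w=d_{w'}\pi_{w'}(A_{w'}-A_w)+d_{w'}(\pi_{w'}-\pi_w)A_w+(d_{w'}-d_w)\pi_wA_w
\]
and the Lipschitz continuity of $d_w$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ineq}}]
Put $j=|\mathcal I_+|$, $y=\frac1j\sum_{\mathcal I_+}\kappa_a\le1$, $X=\sum_{\mathcal I_-}\kappa_a$ and $\bar A=\max_a|A_a|$. The left side equals
\[
\Lambda=-c(y-\mu X)-\frac1j\sum_{\mathcal I_+}\frac{\kappa_a^2A_a}{1-\kappa_a}-\mu\sum_{\mathcal I_-}\frac{\kappa_a^2|A_a|}{1-\kappa_a}.
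\]

\textbf{Case 1:} $c(y-\mu X)\ge0$. Then $\Lambda\le0$. This case includes $\mathcal I_-=\emptyset$.

\textbf{Case 2:} $c>0$ and $y<\mu X$. Then $\mathcal I_-\ne\emptyset$, so $j\le n$. Also $cX\le\sum_{\mathcal I_+}\kappa_aA_a$. Thus
\[
\Lambda\le\sum_{\mathcal I_+}A_a\Big(\mu\kappa_a-\frac{\kappa_a^2}j\Big)\le\frac{j^2\mu^2}4\bar A\le\frac{\bar A}{(K+2)^2}\le\frac{n^2\bar A}{K(K+2)} .
\]

\textbf{Case 3:} $c<0$ and $y>\mu X$. Then $|c|\le\sum_{\mathcal I_-}\kappa_a|A_a|/(1+X+y)$. The ratio $(y-\mu X)/(1+X+y)$ increases in $y$, so it is at most $h(X):=(1-\mu X)/(2+X)$. Hence
\[
\Lambda\le\sum_{\mathcal I_-}|A_a|\Big(h(X)\kappa_a-\frac{\mu\kappa_a^2}{1-\kappa_a}\Big).
\]
Discard the negative terms, bound $|A_a|$ by $\bar A$ in the others, and let $x\le X$ be the sum of the remaining $\kappa_a$. There are at most $n$ of them. Since $h$ is decreasing, Jensen's inequality, after padding with zeros to $n$ terms, gives $\Lambda\le\bar Af(x)$, where
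\[
f(x)=\frac{x(1-\mu x)}{2+x}-\frac{\mu x^2}{n-x},\qquad0\le x<n .
\]
Using $2+4\mu=\mu K^2$, we find
\[
f'(x)=\mu\Big(\frac{K^2}{(2+x)^2}-\frac{n^2}{(n-x)^2}\Big).
\]
So $f$ is maximized at $x=n^2/(2n+2)$. There $x/(2+x)=n^2/K^2$, $x/(n-x)=n/K$ and $\mu x=n/((n+1)(K+2))$. Substituting gives $f(x)=n^2/(K(K+2))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:eq}}]
Any point with $v_a=-b/K$ for all $a$ is a zero of $\Psi$. We find one on the plane $y_2=\dots=y_{K-1}$, on which
\begin{equation}\label{eq:plane}
\Psi_1=b+2v_1+nv_2,\qquad\Psi_2=b+v_1+(n+1)v_2 .
\end{equation}
The Jacobian at such a point preserves this plane. A zero-sum perturbation of $y_2,\dots,y_{K-1}$ changes none of the sums over $j$ to first order, so the Jacobian acts on these perturbations as a scalar. It suffices to check that this scalar is negative and that the planar Jacobian is Hurwitz.

\textbf{Case 1:} $\ell<\infty$. Choose $\delta<B$ with $\ell\delta>K/n^2$, and first take $\Delta=0$. The variables $x=\iota k_1$ and $z=\iota k_2$ range over $(0,1)$ and have positive derivatives in $y_1$ and $y_2$, respectively. With $c=-\delta nz/(1+x+nz)$,
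\[
v_1=\ell xc,\qquad v_2=\ell\Big(zc-\frac{\delta z^2}{1-z}\Big).
\]
The equation $v_1=v_2$ reduces to $z=nx/((n+1)(1+x))$. Along this curve $v_1\to0$ as $x\to0$, and $v_1\to-\ell\delta n^2/K^2<-1/K$ as $x\to1$. So $v_1=v_2=-1/K$ for some $x\in(0,1)$.

The scalar has the sign of $c-\delta\frac{d}{dz}\frac{z^2}{1-z}$, which is negative. Direct differentiation gives
\[
\partial_xv_1<0,\qquad\partial_zv_1<0,\qquad\partial_xv_2>0,\qquad\partial_zv_2<0 .
\]
So $\partial(v_1,v_2)/\partial(x,z)$ has positive determinant. The coefficient matrix in \eqref{eq:plane} has determinant $K$, and hence the planar Jacobian has positive determinant too. Its diagonal entries are negative, because $\partial_z\Psi_2<0$ and
\[
\partial_x\Psi_1=-\ell\delta nz\,\frac{2+nz}{(1+x+nz)^2}<0 .
\]
The Jacobian is therefore Hurwitz. By the implicit function theorem, a zero with a Hurwitz Jacobian persists for small $\Delta\in(0,B-\delta)$.

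\textbf{Case 2:} $\ell=\infty$. Write $q_2=q$ and $q_1=xq$. With $\Delta=n\delta/15$,
\[
v_2=\delta q^2\Big(\frac{nx}{15}-n-1\Big),\qquad v_1-v_2=\delta q^2h(x),\qquad h(x)=1+\frac n{15}(2x^2-16x+15).
\]
We have $h(1)>0$, $h(3)=1-n\le0$, and $h'<0$ on $[1,3]$. Let $x\in(1,3]$ be the root of $h$. There $v_2<0$, so we can choose $q$ with $v_1=v_2=-b/K$.

The scalar is $\delta q^2(nx/15-n-2)<0$. In the coordinates $(\log x,\log q)$ the planar field is $(\delta q^2h(x),\Psi_2)$. Its Jacobian at the zero is triangular, with diagonal entries $\delta q^2xh'(x)<0$ and $-2b<0$.
\end{proof}

\end{document}
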